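\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dec}{\operatorname{dec}}

\begin{document}

\title{Conditional Lower Bounds for Block Stacking:\\ Few Masses and the Cost of Counterweights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much computation does it take to find the stack of unequal blocks, one per layer, that reaches farthest over a table's edge? The known answers compare this task to the Partition Problem. We prove two stronger lower bounds. First, with or without counterweights, Block Stacking is W[1]-hard with respect to the number $k$ of distinct masses. Under the Exponential Time Hypothesis, the exponent $O(k)$ of dynamic programming cannot be lowered to $o(k)$. This carries over to Airplane Refueling and Robust Appointment Scheduling. Second, let $D$ be the number of distinct subset sums of the masses, and ignore factors polynomial in the input length. Without counterweights, time $D$ suffices. With them, the Strong Exponential Time Hypothesis excludes time $D^{2-\epsilon}$. We achieve time $D^3$ by max-plus matrix products and show that time $D^\alpha$ would find minimum-weight $3K$-cliques in $q$-vertex graphs in time $q^{\alpha K+O(1)}$. These bounds concern exact solutions only: the known $(2+\epsilon)$-approximation can be improved to a fully polynomial-time approximation scheme.
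\end{abstract}

\section{Introduction.}

How hard is it to build the best overhanging stack from a given collection of blocks? If the blocks are identical and lie one on top of another, the harmonic stack settles the matter. Treeby~\cite{treeby} allowed different widths and found that it can pay to use some blocks as counterweights. Gmeiner and Schulz~\cite{gs} let widths and masses vary independently. They proved the resulting Block-Stacking Problem NP-hard and derived a $(2+\epsilon)$-approximation from the scheme of Gamzu and Segev~\cite{gamzu}. They also showed that the version without counterbalancing is equivalent to the Airplane Refueling Problem and to Robust Appointment Scheduling. Harks~\cite{harks} has since proved these three problems NP-hard as well, and asked whether Airplane Refueling has a pseudo-polynomial algorithm.

Both hardness proofs start from the Partition Problem, which is tractable in two important situations. If its input contains only $k$ distinct numbers, it is an integer program in $k$ variables and can be solved in time $f(k)$ times a fixed polynomial~\cite{lenstra}. If the numbers have only $D$ distinct subset sums, it can be solved in time $O^*(D)$, where $O^*$ hides factors polynomial in the input length. The existing reductions therefore leave open whether Block Stacking is equally easy. Combined with the lower bound for Subset Sum by Abboud et al.~\cite{abhs}, they only exclude time $O^*(D^{1-\epsilon})$ under the Strong Exponential Time Hypothesis (SETH).

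We show that, under standard assumptions, Block Stacking has neither property. In Section~\ref{sec:masses}, we prove that it is W[1]-hard with respect to the number $k$ of distinct masses, even without counterbalancing. Under the Exponential Time Hypothesis (ETH), an instance of length $\ell$ cannot be solved in time $f(k)\ell^{o(k)}$, whereas time $\ell^{O(k)}$ is possible. The same is true for fleets with $k$ consumption rates and for appointments with $k$ overage costs. The closest earlier result is due to Heeger and Hermelin~\cite{hh}, who proved W[1]-hardness in the number of processing times for a different objective, the weighted number of tardy jobs.

The parameter $D$ tells the two versions of Block Stacking apart. In Section~\ref{sec:bsp}, we solve the version without counterbalancing in time $O^*(D)$, which also answers Harks's question. With counterweights, our algorithm multiplies $D\times D$ matrices in the max-plus sense and takes time $O^*(D^3)$. Section~\ref{sec:cost} shows that some slowdown is unavoidable, as SETH excludes every exponent below two. Moreover, any exponent $\alpha$ yields minimum-weight $3K$-cliques in $q$-vertex graphs in time $O^*(q^{\alpha K+O(1)})$. This is the bound one would get from a max-plus product with exponent $\alpha$. Lower bounds with exponents above one are known for scheduling on several machines~\cite{bdw}. Here, they arise in a single stack.

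Both lower bounds rest on one construction, developed in Sections~\ref{sec:gates} and~\ref{sec:dials}. It borrows the two auxiliary blocks of~\cite{gs}. Like Harks~\cite{harks}, we find a quadratic penalty in a Taylor expansion of the objective. Those reductions each encode one equation, and our main task is to make a stack enforce a whole nested system of equations. The differences in overhang that we exploit are tiny. Indeed, Section~\ref{sec:approx} gives a fully polynomial-time approximation scheme for the problem with counterweights.

\section{The Block-Stacking Problem.}\label{sec:bsp}

Let $B=\{1,\dots,n\}$ be a set of blocks with rational half-widths $w_i\ge0$ and masses $m_i>0$. A \emph{stack configuration} consists of an order of the blocks and a \emph{protruding} block $p$. The blocks above $p$ are the \emph{counterweights}, and the \emph{load} $S_i$ on block $i$ is the mass above it. We write $m(\cdot)$ for the mass of a set or sequence of blocks. For a sequence $\pi=(i_1,\dots,i_t)$, listed from top to bottom, and an extra load $x\ge0$, let
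\[
\val(\pi,x)=\sum_{h=1}^t\frac{w_{i_h}m_{i_h}}{x+m_{i_1}+\dots+m_{i_h}}.
\]
By~\cite[Theorem~1 and Equation~(2)]{gs}, the Block-Stacking Problem amounts to maximizing the overhang
\begin{equation}\label{eq:overhang}
w_p\Big(2-\frac{m_p}{C+m_p}\Big)+\val(\pi,C+m_p),
\end{equation}
where $C$ is the mass of the counterweights and $\pi$ is the sequence below $p$. Without counterbalancing, $p$ must be on top, and we maximize $\val(\pi,0)$ over all orders $\pi$ of $B$.

Let $k$ be the number of distinct masses, let $\mathcal D=\{m(U):U\subseteq B\}$, and let $D=|\mathcal D|$. Then $D\le(n+1)^k$, and $D\le m(B)+1$ if the masses are integers. We begin with the algorithms against which the lower bounds will be measured.

\subsection{A Precedence Rule.}

Number the blocks so that $m_1\le\dots\le m_n$, and define the affine functions
\[
\ell_{i,S}(m)=w_i\,\frac{S+m}{S+m_i}\qquad(S\ge0).
\]
For $m\ge m_i$, this value is nonincreasing in $S$. The following lemma says that the load on a block determines which heavier blocks lie above it. It is a form of V\'asquez's precedence theorem~\cite{vasquez}, used in a similar way by Li et al.~\cite{li}. We include a proof that takes care of ties.

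\begin{lemma}\label{lem:prec}
Fix a subset of $B$ and $x\ge0$. Among its orders maximizing $\val(\cdot,x)$, let $\pi$ be the lexicographically first, and include $x$ in all loads. For blocks $i<j$ of $\pi$, block $j$ is above $i$ if and only if $w_j>\ell_{i,S_i}(m_j)$.
\end{lemma}

\begin{proof}
Put $a=m_i\le b=m_j$. Let $X$ be the sequence between the two blocks, $y$ its mass, $S$ the load on the upper block, and $E=S+a+b+y$. We can write $\val(X,S+z)=\sum_h v_h/(c_h+z)$ with $v_h\ge0$ and $S<c_h\le S+y$. With $G=\sum_h v_h/((c_h+a)(c_h+b))$, we have
\[
\Delta:=\val(jXi,S)-\val(iXj,S)=\frac{w_jb(a+y)}{(S+b)E}-\frac{w_ia(b+y)}{(S+a)E}-(b-a)G.
\]

Suppose that $i$ is above $j$, and let $r=w_i/(S+a)$. Since $Xij$ is no better than $iXj$,
\[
\sum_h\frac{v_h}{c_h(c_h+a)}\le\frac{ry}{S+a+y}.
\]
As $c_h/(c_h+b)\le(S+a+y)/E$, it follows that $G\le ry/E$. If $w_j>r(S+b)$, then $E\Delta>r\,[b(a+y)-a(b+y)-(b-a)y]=0$, contradicting optimality. Hence $w_j\le\ell_{i,S_i}(m_j)$.

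Now suppose that $j$ is above $i$, and let $r=w_i/(S+a+y)$. Since $jiX$ is no better than $jXi$,
\[
\sum_h\frac{v_h}{(c_h+b)(c_h+a+b)}\ge\frac{w_iy}{(S+a+b)E}.
\]
As $(c_h+a+b)/(c_h+a)\ge E/(S+a+y)$, it follows that $G\ge ry/(S+a+b)$. Assume $w_j\le r(S+b+y)$. The identity $(a+y)(S+b+y)=a(S+b)+yE$ and its counterpart with $a,b$ exchanged give
\[
\Delta\le ry(b-a)\Big(\frac{S}{(S+a)(S+b)}-\frac1{S+a+b}\Big)\le0.
\]
Swapping $i$ and $j$ would then produce a lexicographically earlier optimal order. Therefore $w_j>\ell_{i,S+y}(m_j)\ge\ell_{i,S_i}(m_j)$.
\end{proof}

\subsection{Dynamic Programming.}

We decompose a stack in the spirit of Lawler's algorithm for total tardiness~\cite{lawler}. Let
\[
A(i,S)=\{j>i:w_j>\ell_{i,S}(m_j)\},\qquad \bar A(i,S)=\{j>i:w_j\le\ell_{i,S}(m_j)\}.
\]
The set $A(i,S)$ grows with $S$, and membership is decided by a linear inequality in $S$. So there are $O(n^2)$ sets of these two kinds, and they can be listed in polynomial time. Let $\mathcal F$ consist of $B$ and all intersections of one or two of them.

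A \emph{split} of $U\in\mathcal F$ is a triple $(V,j,W)$ with $V,W\in\mathcal F$ such that $V$, $\{j\}$, $W$ are pairwise disjoint subsets of $U$. A \emph{$U$-sequence} is either empty or of the form $\pi'j\pi''$, where $(V,j,W)$ is a split of $U$, $\pi'$ is a $V$-sequence, and $\pi''$ is a $W$-sequence. Thus, a $U$-sequence uses each block of $U$ at most once.

\begin{lemma}\label{lem:split}
The order $\pi$ of Lemma~\ref{lem:prec} is a $B$-sequence.
\end{lemma}

\begin{proof}
Write $A_i=A(i,S_i)$ and $\bar A_i=\bar A(i,S_i)$. For blocks $i<j$ of $\pi$, consider the affine function $g=\ell_{j,S_j}-\ell_{i,S_i}$. If $j$ is above $i$, then $g(-S_j)\le0<g(m_j)$ by Lemma~\ref{lem:prec}. Hence $g>0$ on $[m_j,\infty)$, and $A_j\subseteq A_i$. If $j$ is below $i$, then $g(-S_j)\ge0\ge g(m_j)$, and likewise $\bar A_j\subseteq\bar A_i$.

Consider a contiguous part of $\pi$ whose upper neighbor $i$ and lower neighbor $i'$ have smaller indices than all of its blocks. We claim that it is an $(\bar A_i\cap A_{i'})$-sequence, where $B$ replaces the set of a missing neighbor. If the part is nonempty, let $j$ be its block of smallest index. By Lemma~\ref{lem:prec} and the inclusions above, $(\bar A_i\cap A_j,\,j,\,\bar A_j\cap A_{i'})$ is a split of $\bar A_i\cap A_{i'}$. The claim follows by induction on the length, and we apply it to all of $\pi$.
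\end{proof}

The \emph{max-plus product} of two matrices is given by $(F\otimes F')(x,y)=\max_z\,(F(x,z)+F'(z,y))$.

\begin{theorem}\label{thm:alg}
Block Stacking without counterbalancing can be solved in time $O^*(D)$. With counterbalancing, it can be solved by $n^{O(1)}$ max-plus products of $D\times D$ matrices and $O^*(D^2)$ further steps, hence in time $O^*(D^3)$.
\end{theorem}

\begin{proof}
The sorted set $\mathcal D$ can be built block by block in time $O^*(D)$. We first allow counterweights. Try every protruding block $p$, and form $\mathcal F$ for $B\setminus\{p\}$. For $x,y\in\mathcal D$, let $F_U(x,y)$ be the largest $\val(\pi,x)$ of a $U$-sequence that leads from load $x$ to load $y$ through loads in $\mathcal D$, or $-\infty$ if there is none. Let $T_j(x,x+m_j)=w_jm_j/(x+m_j)$, with all other entries $-\infty$. Then $F_U$ is the entrywise maximum of the max-plus identity matrix and the products $F_V\otimes T_j\otimes F_W$ over all splits of $U$. A sequence leading from $x$ to $m(B)$ leaves blocks of mass exactly $x-m_p$ as counterweights. By Lemma~\ref{lem:split}, the best overhang for $p$ is therefore
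\[
\max_{x\in\mathcal D,\ x\ge m_p}\ w_p(2-m_p/x)+F_{B\setminus\{p\}}(x,m(B)).
\]

Without counterbalancing, form $\mathcal F$ for $B$. All blocks are used, so we only need splits that partition $U$, and the empty sequence only for $U=\emptyset$. Then $x$ determines $y=x+m(U)$ and both intermediate loads of each split. Only $D$ entries of each $F_U$ are needed, and each takes polynomial time. In both cases, all numbers have polynomial length, and backtracking yields an optimal configuration.
\end{proof}

\section{Stacks That Solve Equations.}\label{sec:gates}

Our hard instances consist of heavy blocks, called gates, and very light ones, called items. Every gate prefers one particular load. Every item has two good positions, and moving it from the lower to the upper one adds to the load on all gates in between. This suggests the following problem.

\begin{definition}[Gate system]
We are given gates $0,\dots,R$, where $R\ge1$, with integer targets $\tau_b$. We are also given items $i$ with integer sizes $a_i\ge1$, integer costs $c_i\ge0$, and nonempty intervals $I_i$ of gates. A selection $X$ of items is \emph{feasible} if
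\[
\sum_{i\in X:\ b\in I_i}a_i=\tau_b\qquad\text{for }b=0,\dots,R.
\]
The goal is to find a feasible selection of minimum total cost.
\end{definition}

Item $i$ is \emph{outer} if $0\in I_i$ and \emph{inner} otherwise. We call the system \emph{regular} if it has a feasible selection and comes with an integer $L\ge1$ such that:
\begin{itemize}
\item[a)] Any two members of the set $\mathcal I$ of intervals of inner items are nested or disjoint. An inner item whose interval is properly contained in exactly $\ell$ members of $\mathcal I$ satisfies $\ell L<a_i<(\ell+1)L$.
\item[b)] The outer items have cost zero and are divided into groups. The items of a group share one interval and have sizes in $[H,H+L]$, for a given $H\ge6(R+1)^6L$ that depends on the group.
\item[c)] No set of items of total size $\tau_0$ contains an inner item, and all such sets contain the same number of items from any given group.
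\end{itemize}

\subsection{The Blocks.}

Take a regular gate system. If $\tau_0>0$, we build an instance with counterbalancing. If there are no outer items, so that $\tau_0=0$, we build one without.

The construction uses rationals $\delta_i$ and $\rho_b$, to be fixed below. Let $Y$ be an integer that bounds the number $n$ of blocks, the total size $\sum_i a_i$, and all $|\delta_i|$ and $|\rho_b|$. Let $\eta\le1/(4Y)$ be the reciprocal of an integer, chosen last, and put $\Omega=13n(R+2)^2/\eta^2$. The blocks are as follows.
\begin{itemize}
\item Item $i$ has mass $\eta a_i$ and half-width $1+\eta\delta_i$.
\item Gate $b\ge1$ has mass $1$ and half-width $1+1/(b+\eta\rho_b)$.
\item Gate $0$, the \emph{head}, consists of two blocks $b^*$ and $b^\bullet$ if counterbalancing is allowed. With $z_0=\eta\tau_0+\eta^3$, they have
\[
m_*=\eta^3,\quad w_*=\Omega z_0^2/m_*,\qquad m_\bullet=1-z_0,\quad w_\bullet=\Omega/m_\bullet.
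\]
Otherwise, the head is a single block of mass $1$ and half-width $\Omega$.
\end{itemize}

A configuration is \emph{orderly} if three conditions hold: $b^*$ protrudes with $b^\bullet$ directly underneath (or the single head block is on top), the counterweights are items of total size $\tau_0$, and the gates $1,\dots,R$ appear in this order from top to bottom.

\begin{lemma}\label{lem:orderly}
Every optimal configuration is orderly.
\end{lemma}

\begin{proof}
The blocks outside the head have half-width at most $3$, so they contribute between $0$ and $6n$ to~\eqref{eq:overhang}. Their masses are multiples of $\eta$, and the whole stack has mass at most $R+2$. A single head block that is not on top loses at least $\Omega\eta/2>6n$.

Now allow counterbalancing. We have $m_\bullet\ge1/2$ and $w_*\ge\Omega/\eta\ge2w_\bullet$. If $b^*$ does not protrude, or if $b^\bullet$ is a counterweight, the head therefore contributes at most $2w_*$. Otherwise, let $z=C+m_*$, and let $y$ be the mass between $b^*$ and $b^\bullet$. The head then contributes
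\[
2w_*+\Omega\Big(\frac1{z+y+m_\bullet}-\frac{z_0^2}{z}\Big),
\]
which equals
\[
2w_*+\Omega m_\bullet-\frac{\Omega m_\bullet(z-z_0)^2}{z(z+m_\bullet)}-\frac{\Omega y}{(z+m_\bullet)(z+y+m_\bullet)}.
\]
The case $z=z_0$, $y=0$ can be realized because the system is feasible. Every other case loses at least $\Omega\eta^2/(2(R+2)^2)>6n$. Hence $y=0$ and $C=\eta\tau_0<1$, so no gate is a counterweight.

Finally, the gates $1,\dots,R$ have equal masses and strictly decreasing widths. Exchanging two that are out of order increases the overhang.
\end{proof}

\subsection{The Overhang to Second Order.}

In an orderly configuration, the head and the counterweights have total mass exactly $1$. Every other item lies in a \emph{slot} $x\in\{0,\dots,R\}$, meaning that gate $x$ is the nearest gate above it. Its load is close to $x+1$. Put
\[
s_x=\frac1{x+1},\qquad\gamma=\frac1{R(R+1)},\qquad\kappa_b=\frac1{2b^2(b+1)^2}\quad(1\le b\le R).
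\]
Distinct values $s_x$ differ by at least $\gamma$, and $\kappa_b\ge\gamma^2/2$.

An inner item with interval $[b,b']$ has two \emph{permitted} slots, $b-1$ and $b'$. We regard it as selected if it is in slot $b-1$. An outer item with interval $[0,b']$ has the single permitted slot $b'$, and it is selected if it is a counterweight instead. Let $y_b$ be the total size of the items between the head and gate $b\ge1$. If all items below the head are in permitted slots, the equation of gate $b$ says precisely that $y_b$ equals
\[
y_b^*=\tau_b-\tau_0+\sum_{i:\ \max I_i<b}a_i.
\]

The difficulty is to keep an item out of the slots between its two permitted ones, although other items must use them. We do this by setting each gate slightly off its target, which makes each slot charge a toll per unit of mass. For $I=[b,b']\in\mathcal I$, let $\varphi_I(s)=(s_{b-1}-s)(s-s_{b'})$, and define
\[
\Phi(s)=\frac L2\sum_{I\in\mathcal I}\max\{\varphi_I(s),0\},\qquad
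\rho_b=y_b^*-\frac{\Phi(s_{b-1})-\Phi(s_b)}{2\kappa_b},
\]
\[
\lambda_i(s)=a_i\Big(\frac{a_is^2}2+\Phi(s)-\delta_is\Big).
\]

\begin{lemma}\label{lem:taylor}
Up to an additive term that is the same for all orderly configurations, their overhang is $-\eta^2\Lambda+O(\eta^3Y^4)$, with an absolute implied constant. Here
\[
\Lambda=\sum_{b=1}^R\kappa_b(y_b-y_b^*)^2+\sum_i\lambda_i(s_{x(i)}),
\]
where $i$ ranges over the items below the head and $x(i)$ is the slot of $i$.
\end{lemma}

\begin{proof}
The contribution of the head is fixed. From the contribution of each block $j$ below it, subtract $\ln((S_j+m_j)/S_j)$. These logarithms telescope to $\ln m(B)$, which is also fixed.

For an item in slot $x$, we have $M:=S_i+m_i=x+1+O(\eta Y)$. What remains of its contribution is
\[
\frac{(1+\eta\delta_i)\eta a_i}{M}+\ln\Big(1-\frac{\eta a_i}M\Big)=-\eta^2a_i\Big(\frac{a_is_x^2}2-\delta_is_x\Big)+O(\eta^3Y^3).
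\]
For gate $b$, put $u=b+\eta\rho_b$. What remains is $g(b+\eta y_b)$, where
\[
g(z)=\frac{1+1/u}{z+1}-\ln\frac{z+1}z,\qquad g'(z)=\frac{u-z}{uz(z+1)^2}.
\]
Integrating from $u$ gives $g(b+\eta y_b)=g(u)-\eta^2\kappa_b(y_b-\rho_b)^2+O(\eta^3Y^3)$. Up to a fixed term,
\[
\kappa_b(y_b-\rho_b)^2=\kappa_b(y_b-y_b^*)^2+\big(\Phi(s_{b-1})-\Phi(s_b)\big)y_b.
\]
An item in slot $x$ counts toward $y_b$ exactly when $b>x$. Since $\Phi(s_R)=0$, the last terms sum to $\sum_ia_i\Phi(s_{x(i)})$. Adding up over at most $Y$ blocks completes the proof.
\end{proof}

\begin{lemma}\label{lem:widths}
In polynomial time, the $\delta_i$ can be chosen so that each $\lambda_i$ takes one value at the permitted slots of $i$ and is larger by at least $\gamma^2/2$ at all other slots. For an outer item, this value depends only on its group.
\end{lemma}

\begin{proof}
Let $i$ be an inner item whose interval $I$ is properly contained in $\ell$ members of $\mathcal I$. For these members $J$, use the bound $\max\{\varphi_J,0\}\ge\varphi_J$. For all other $J\ne I$, use $\max\{\varphi_J,0\}\ge0$. By a), all these bounds are tight at both permitted slots. Each $\varphi_J$ is $-s^2$ plus an affine function. Thus, for some affine function $\psi$,
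\[
\frac{a_is^2}2+\Phi(s)\ \ge\ \psi(s)-\frac{a_i-\ell L}2\,\varphi_I(s)+\frac L2\max\{\varphi_I(s),0\}\ \ge\ \psi(s)+\frac{|\varphi_I(s)|}2,
\]
where the last step uses $1\le a_i-\ell L\le L-1$. At the permitted slots, equality holds throughout and $\varphi_I=0$. At all other slots, $|\varphi_I|\ge\gamma^2$. We take $\delta_i$ to be the slope of $\psi$.

Let $i$ be an outer item with permitted slot $x$. Define $\delta_i$ by $\lambda_i(s_x)=-H^2s_x^2/2$, with $H$ as in b). Then
\[
e:=\delta_i-a_is_x=\frac{\Phi(s_x)}{s_x}-s_x\,\frac{a_i^2-H^2}{2a_i}.
\]
Since $|\mathcal I|\le2R$, we have $0\le\Phi\le RL$, and hence $|e|\le L/\gamma$. At any other slot, with value $s$,
\[
\frac{\lambda_i(s)-\lambda_i(s_x)}{a_i}=\frac{a_i}2(s-s_x)^2-e(s-s_x)+\Phi(s)-\Phi(s_x)\ge\frac{H\gamma^2}2-\frac{2L}\gamma\ge1,
\]
because $H\ge6L/\gamma^3$.
\end{proof}

\begin{theorem}\label{thm:gates}
Given a regular gate system with $\tau_0>0$, one can construct in polynomial time an instance of Block Stacking with counterbalancing in which every optimal configuration represents a cheapest feasible selection. For a regular system with no outer items, the same holds without counterbalancing. The number of distinct masses exceeds the number of distinct sizes by at most three, and $D\le4(R+1)(1+\sum_ia_i)$.
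\end{theorem}

\begin{proof}
Call an orderly configuration \emph{proper} if all items below the head are in permitted slots and $y_b=y_b^*$ for all $b\ge1$. By c), only outer items can be counterweights. Hence the proper configurations represent exactly the feasible selections.

Choose the $\delta_i$ as in Lemma~\ref{lem:widths}. By c), the sum of the permitted values of $\lambda_i$ over the items below the head is the same for all orderly configurations. Since $y_b-y_b^*$ is an integer, $\Lambda$ has one value on the proper configurations and is larger by at least $\gamma^2/2$ on all other orderly ones.

It remains to include the costs. Let $\zeta=\gamma^3/(4+4\sum_ic_i)$. For each inner item, with interval $[b,b']$, decrease $\delta_i$ by $\zeta c_i/(a_i(s_{b-1}-s_{b'}))$. At each slot, this raises $\lambda_i$ by an amount between $0$ and $\zeta c_i/\gamma$, and it raises $\lambda_i(s_{b-1})-\lambda_i(s_{b'})$ to exactly $\zeta c_i$. On proper configurations, $\Lambda$ is now a constant plus $\zeta$ times the cost of the selection. On all other orderly ones, it exceeds each of these values by at least $\gamma^2/4\ge\zeta$.

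Finally, take $1/\eta$ to be a sufficiently large constant multiple of $\lceil Y^4/\zeta\rceil$, so that the error in Lemma~\ref{lem:taylor} is at most $\eta^2\zeta/8$. By Lemma~\ref{lem:orderly}, every optimal configuration is then proper and represents a cheapest selection. All numbers have polynomial length. The last claims hold because a subset of the blocks has its mass determined by its head blocks, its number of gates, and the total size of its items.
\end{proof}

\begin{remark}
In our applications, some feasible selection is easy to write down. Let $c_0$ be its cost, let $O_0$ be the overhang of a configuration representing it, and let $c_{\min}$ be the minimum cost. The maximum overhang is within $\eta^2\zeta/4$ of $O_0+\eta^2\zeta(c_0-c_{\min})$. Cost thresholds thus become rational overhang thresholds, and our lower bounds also apply to deciding whether a given overhang can be reached.
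\end{remark}

\section{Dials and Tests.}\label{sec:dials}

Gate systems are easier to program if we read a load as a vector of residues. The idea of encoding constraints by forbidden residues goes back to Stockmeyer and Meyer~\cite{sm}.

\begin{definition}[Dial Problem]
Let $q_1,\dots,q_d$ be distinct primes and $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_d}$. We are given a row of \emph{tests} $1,\dots,R$ and some \emph{dials}. A dial covers an interval of tests and controls a set of coordinates. It may be set to any vector of $G$ that vanishes outside this set. Test $b$ has a nonempty set $J_b\subsetneq\{1,\dots,d\}$, a pattern of values on $J_b$, and a nonnegative integer price. It charges this price if the sum of the dials covering it agrees with the pattern on $J_b$. The goal is to minimize the total charge.

There are at most three \emph{outer} dials, whose intervals begin at test $1$. All other dials are \emph{inner}. Their intervals are distinct, and any two are nested or disjoint. Each contains at least two tests, one of which lies in no smaller inner interval.
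\end{definition}

Write $q_J=\prod_{i\in J}q_i$, $P=q_1\cdots q_d$, and $q_{\max}=\max_iq_i$.

\begin{lemma}\label{lem:dials}
The Dial Problem reduces to Block Stacking with counterbalancing and, if there is no outer dial, also to Block Stacking without counterbalancing. The number $n$ of blocks is polynomial in $R$, $d$, $q_{\max}$, and $\max_bq_{J_b}$. The reduction takes time polynomial in $n$ and the length of the prices, and $D\le Pn^{O(1)}$. If there is at most one inner dial, there are $O(d)$ distinct masses.
\end{lemma}

\begin{proof}
We construct a regular gate system and apply Theorem~\ref{thm:gates}. Let $Q_i=P/q_i$. By the Chinese Remainder Theorem, there is a homomorphism $\dec\colon\mathbb Z\to G$ with kernel $P\mathbb Z$ that maps $Q_i$ to the $i$th unit vector. The vectors $\dec(t)$ and $\dec(t')$ agree on $J$ exactly when $t\equiv t'\pmod{q_J}$. Let $h\le R+3$ be the number of dials, and put $N=(h+3)dq_{\max}+\max_bq_{J_b}$.

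\emph{Groups and payloads.} We create groups of items and give each item a number, its \emph{payload}. Every group has $N$ items of payload $0$, along with the following.
\begin{itemize}
\item The group of a dial has $N$ items of payload $Q_i$ for each coordinate $i$ it controls. Its interval is that of the dial, extended by gate $0$ if the dial is outer.
\item The group of test $b$ has interval $\{b\}$ and $N$ items of payload $Q_i$ for each $i\notin J_b$. It also has $q_{J_b}-1$ \emph{unit items} of payload $1$, one of which costs the price of the test.
\item If counterbalancing is allowed, one more group has interval $\{0\}$ and $N$ items of payload $Q_i$ for each $i$.
\end{itemize}
All other costs are zero. For $b\ge1$, choose an integer $t_b$ with $(h+2)dP\le t_b<(h+3)dP$ such that $\dec(t_b+1)$ matches the pattern of test $b$. Let $t_0=(h+2)dP$ with counterbalancing, and $t_0=0$ without. Call a selection \emph{good} if it has exactly $N$ items from every group and, for each gate $b$, the selected items covering $b$ have total payload $t_b$.

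\emph{The cheapest good selection costs the minimum charge.} Given a good selection, set each dial to $\dec$ of the payload selected from its group. Let $t$ be the total payload selected from the dials covering test $b$, and let $z$ be the number of unit items selected there. Then $t+z\equiv t_b\pmod{q_{J_b}}$. If the test charges, then $t\equiv t_b+1$, so $z=q_{J_b}-1$ and the costly item is selected. Hence the charge is at most the cost.

Conversely, take any setting. For a dial set to $f$, with $0\le f_i<q_i$, select $f_i$ items of payload $Q_i$. At test $b$, the dials then supply a payload $t\le hdP$. Select $z=(t_b-t)\bmod q_{J_b}$ unit items. The costly one can be avoided unless the test charges. The remainder $y=t_b-t-z$ satisfies $dP\le y<(h+3)dP$, and $\dec(y)$ vanishes on $J_b$. Therefore $y-\sum_{i\notin J_b}\dec(y)_iQ_i$ is a nonnegative multiple of $P$. As $P=q_iQ_i$ for any $i\notin J_b$, the number $y$ is a sum of payloads $Q_i$ with $i\notin J_b$. This sum has at most $(h+3)dq_{\max}$ terms, because $Q_i\ge P/q_{\max}$. Select these items. Treat the group with interval $\{0\}$, if present, in the same way, with $J_0=\emptyset$ and $z=0$. Filling up all groups with items of payload $0$ gives a good selection whose cost is the charge.

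\emph{Sizes.} Let $\nu$ be the number of items, and put
\[
L_0=(\nu+1)P,\qquad L=4\nu L_0,\qquad Z=6(R+1)^6\nu.
\]
Then $L_0$ exceeds the sum of all payloads, as well as every $t_b$. We give each group a \emph{base}. For a group of inner items, let $\ell$ be the number of inner dials whose intervals properly contain its own. Its base is $(\ell+\frac12)L$ if it belongs to a dial, and $(\ell+\frac12)L+L_0$ if it belongs to a test. The at most four groups of outer items get the bases $ZL,Z^2L,Z^3L,Z^4L$. The size of an item is its base plus its payload. The target $\tau_b$ is $t_b$ plus $N$ times the sum of the bases of the groups covering $b$.

Good selections are feasible, and a) and b) hold by construction. For c), consider a set of total size $\tau_0$. The sizes of all inner items and the payloads of all outer items add up to less than $ZL$. Reducing modulo $ZL$, we see that those in the set add up to $t_0<L/2$, so the set has no inner item. Comparing digits in base $Z$ shows that it has $N$ items from each outer group.

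\emph{Feasible selections are good.} We have just dealt with gate $0$ and the outer groups. The equation of gate $b\ge1$, taken modulo $L_0$, gives the payload condition. Taken modulo $L/2$, it then shows that exactly $N$ items of test $b$ are selected. Now go through the inner dials by decreasing length. Each covers a test that lies in no smaller inner interval. At that gate, all other groups are known to have $N$ selected items, so the same holds for this dial.

Finally, $\nu\le(R+h+1)(d+2)N$, and the total size is at most $P\nu^{O(1)}$. With at most one inner dial, there are at most seven bases and $d+2$ payloads, hence $O(d)$ sizes.
\end{proof}

\section{Few Distinct Masses.}\label{sec:masses}

We use two standard facts about deciding whether a graph on $q$ vertices contains a clique of size $d$. First, the problem is W[1]-hard with respect to $d$~\cite{df}, which is the usual evidence against a running time of the form $f(d)q^{O(1)}$. Second, ETH states that 3-SAT has no algorithm subexponential in the number of variables, and it excludes time $f(d)q^{o(d)}$ for every computable function $f$~\cite{chkx}.

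\begin{theorem}\label{thm:masses}
With or without counterbalancing, deciding whether a given overhang can be reached is W[1]-hard with respect to the number $k$ of distinct masses. Under ETH, instances of length $\ell$ cannot be solved in time $f(k)\ell^{o(k)}$ for any computable $f$.
\end{theorem}

\begin{proof}
Let the graph have vertices $0,\dots,q-1$, and let $3\le d\le q$. Take the first $d$ primes above $q$, which are polynomially bounded in $q$. For all $i<j$ and all $0\le u<q_i$, $0\le v<q_j$ such that $\{u,v\}$ is not an edge, create a test of price $1$ for the pattern $(u,v)$ on the coordinates $i,j$. This includes the cases in which $u=v$ or one of them is not a vertex. A single inner dial covers all tests and controls all coordinates. A setting is free of charge exactly when it lists the vertices of a $d$-clique. Lemma~\ref{lem:dials} and the remark after Theorem~\ref{thm:gates} produce, in time $q^{O(1)}$, an equivalent instance of either version with $k=O(d)$.
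\end{proof}

Since $D\le(n+1)^k$, Theorem~\ref{thm:alg} matches this bound up to a constant factor in the exponent.

\begin{corollary}
The lower bounds of Theorem~\ref{thm:masses} hold for Airplane Refueling with $k$ distinct consumption rates. They also hold for Robust Appointment Scheduling with a common underutilization cost and $k$ distinct overage costs.
\end{corollary}

\begin{proof}
We use the correspondences in~\cite[Sections~5 and~6]{gs} and the instance without counterbalancing. Airplanes with consumption rates $m_i$ and tank volumes $w_im_i$ have range $\val(\pi,0)$ when they drop out in the reverse order of $\pi$.

Next, take underutilization cost $1$ and jobs with overage costs $m_i$ and processing-time intervals of length $w_im_i$. Processed in the reverse order of $\pi$, they have optimal worst-case cost $\sum_iw_im_i-\val(\pi,1)$. We create such a job for every block except the head. This suffices because the head has mass $1$ and is on top of every optimal stack.
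\end{proof}

\section{The Cost of Counterweights.}\label{sec:cost}

So far, we have not used outer dials, which only counterweights provide. They let different parts of a stack hold unrelated vectors, while the inner dials carry small pieces of information between these parts. A stack can then search through three vectors, although its number of possible loads is little more than what is needed to store one. Our arrangement resembles the reduction from cliques to context-free parsing by Abboud, Backurs, and Vassilevska Williams~\cite{abv}.

\begin{definition}[Three-Class Problem]
Fix $K\ge1$ and $r\ge2$. There are three classes of $K$ variables, each variable ranging over $\{0,\dots,q-1\}$. A \emph{rule} charges a nonnegative integer price for one particular assignment to its \emph{scope}, a nonempty set of at most $r$ variables from at most two classes. Given a list of rules, at most one for each scope and assignment, minimize the total charge.
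\end{definition}

\begin{lemma}\label{lem:three}
Suppose that Block Stacking with counterbalancing can be solved in time $O^*(D^\alpha)$. Then there is a constant $c$ such that, for all fixed $K$ and $r$, the Three-Class Problem can be solved in time $O(q^{\alpha K+cr}\log^cW)$, where $W$ is two plus the sum of all prices.
\end{lemma}

\begin{proof}
Use the first $d=K+r$ primes above $q$. By Bertrand's postulate, they are $O(q)$. Call the first $K$ coordinates \emph{main} and the last $r$ \emph{auxiliary}.

The tests form three consecutive phases. For $j=1,2,3$, an outer dial covers phases $1$ through $j$ and controls the main coordinates. If these dials are set to $f_1,f_2,f_3$, the phases see $f_1+f_2+f_3$, $f_2+f_3$, and $f_3$. These are three arbitrary vectors, and we read the one in phase $j$ as an assignment to class $j$. Each phase begins with tests that charge $W$ for every value $q$ or larger in a main coordinate, followed by one test for each rule that involves only its own class.

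For every scope of a rule that meets two classes $j<j'$, we create two batches of tests. Assign a separate auxiliary coordinate to each variable of the scope in class $j$. The \emph{opening} batch lies in phase $j$. For each of these variables, it charges $W$ for every pair of unequal values in its main and its auxiliary coordinate. The \emph{closing} batch lies in phase $j'$ and has one test for each rule with this scope. This test reads the variables of class $j$ from the auxiliary coordinates and those of class $j'$ from the main ones. An inner dial controls all auxiliary coordinates and covers the tests from the start of the opening batch to the end of the closing batch.

We arrange the batches like matching parentheses, labeled here by their classes:
\[
\underbrace{(_{13}\cdots(_{13}\ \ (_{12}\cdots(_{12}}_{\text{phase 1}}\quad
\underbrace{)_{12}\cdots)_{12}\ \ (_{23}\cdots(_{23}}_{\text{phase 2}}\quad
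\underbrace{)_{23}\cdots)_{23}\ \ )_{13}\cdots)_{13}}_{\text{phase 3}}.
\]
The inner dials then meet the requirements of the Dial Problem. Both batches of a scope are covered by the same inner dials, namely its own and those enclosing it. They therefore see the same auxiliary values. Setting the dials from the outside in, we can choose these values freely for each scope.

Consequently, every assignment extends to a setting that never pays $W$. Conversely, every setting that never pays $W$ describes an assignment and is charged exactly the price of that assignment. The two minima are thus equal.

There are $O(q^r)$ tests, each reading at most $r$ coordinates, and $P=O(q^{K+r})$. Lemma~\ref{lem:dials} yields an instance with $D=O(q^{K+c'r})$ in time $O(q^{c'r}\log^{c'}W)$, where $c'$ is an absolute constant. Running the assumed algorithm on it proves the claim.
\end{proof}

SETH~\cite{ip} states that for every $\epsilon>0$, there is an $r$ such that $r$-SAT with $v$ variables cannot be solved in time $O^*(2^{(1-\epsilon)v})$.

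\begin{theorem}\label{thm:cost}
Suppose that Block Stacking with counterbalancing can be solved in time $O^*(D^\alpha)$.
\begin{itemize}
\item[a)] If SETH holds, then $\alpha\ge2$.
\item[b)] There is a constant $c$ such that, for every fixed $K$, the minimum weight of a $3K$-clique in a $q$-vertex graph with nonnegative integer edge weights can be found in time $O^*(q^{\alpha K+c})$. The degree of the hidden polynomial does not depend on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{a)} Let $\alpha<2$, and take an $r$-SAT formula with $v$ variables. Divide them into $2K$ bundles, and view each bundle as one variable with $q=2^{\lceil v/(2K)\rceil}$ values. These variables fill the first two classes. A clause involves at most $r$ bundles, and we charge $1$ for each assignment to them that falsifies it, omitting repeated rules. By Lemma~\ref{lem:three}, satisfiability can be decided in time $O^*(2^{(\alpha/2+cr/(2K))v})$. For every $r$, a sufficiently large $K$ brings this down to $O^*(2^{(2+\alpha)v/4})$, contradicting SETH.

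\textit{b)} Let the $3K$ variables range over the vertices, and take $r=2$. For each pair of variables, charge the edge weight if their values are adjacent. Otherwise, charge more than the total weight of the graph. Any two variables lie in at most two classes, so Lemma~\ref{lem:three} applies. An optimal setting also identifies the clique.
\end{proof}

\begin{remark}
Part b) is a reduction and assumes no conjecture about weighted cliques. Exhaustive search takes time $O^*(q^{3K})$. The method of Ne\v set\v ril and Poljak~\cite{np}, applied with weights, replaces it by one max-plus product of $q^K\times q^K$ matrices. Theorem~\ref{thm:cost} says that a stacking algorithm can take the place of this product.

In the other direction, suppose that integer max-plus products can be computed in time $D^\alpha$ times a polynomial in the length of an entry, with $\alpha\ge2$. Then Theorem~\ref{thm:alg} solves Block Stacking in time $O^*(D^\alpha)$. Indeed, every overhang is a rational of polynomial length, so rounding all terms to polynomially many bits preserves optimality. The best exponent for Block Stacking thus lies between those for weighted cliques and for max-plus multiplication.
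\end{remark}

\section{A Fully Polynomial-Time Approximation Scheme.}\label{sec:approx}

Could the lower bounds be extended to approximate solutions? Combining Lemma~\ref{lem:split} with the familiar device of keeping one partial solution per rounding class shows that they cannot.

\begin{theorem}
For $0<\epsilon\le1$, Block Stacking with counterbalancing has a $(1+\epsilon)$-approximation algorithm whose running time is polynomial in the input length and $1/\epsilon$.
\end{theorem}

\begin{proof}
Scale the masses to integers, and let $\beta=1+\epsilon/(6n)$. We will repeatedly use that $\val(\pi,y)\ge\val(\pi,x)/t$ whenever $t\ge1$ and $y\le tx$. Try every protruding block $p$, and form $\mathcal F$ for $B\setminus\{p\}$.

For $U\in\mathcal F$ and a power $x\ge1$ of $\beta$, we define a list $\mathcal L(U,x)$ of $U$-sequences. The candidates are the empty sequence and all $\pi'j\pi''$ such that $(V,j,W)$ is a split of $U$, $\pi'\in\mathcal L(V,x)$, and $\pi''\in\mathcal L(W,x')$. Here $x'$ is $x+m(\pi')+m_j$, rounded up to a power of $\beta$. Classify the candidates $\pi$ by rounding both their used mass $m(\pi)$ and their unused mass $m(U)-m(\pi)$ to powers of $\beta$, treating zero separately. From each class, keep one candidate with the largest $\val(\pi,x)$.

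We claim that for every $U$-sequence $\pi$, the list contains some $\tilde\pi$ whose used and unused masses are within a factor $\beta^{|U|}$ of those of $\pi$, and for which $\val(\tilde\pi,x)\ge\beta^{-|U|}\val(\pi,x)$. This is clear for the empty sequence. If $\pi=\pi'j\pi''$, replace first $\pi'$ and then $\pi''$ by induction. Both masses change by a factor of at most $\beta^{|U|-1}$, and passing to the retained candidate adds one more factor $\beta$. The contributions of $\pi'$ and $j$ lose a factor of at most $\beta^{|V|}$. The rounded load $x'$ is at least the new load on the last part and at most $\beta^{|V|+1}$ times the old one. That part therefore loses a factor of at most $\beta^{|V|+1+|W|}\le\beta^{|U|}$, which proves the claim.

Evaluate~\eqref{eq:overhang} for all sequences in the lists $\mathcal L(B\setminus\{p\},x)$ with $x\le\beta m(B)$, and return the best configuration. The recursion has depth at most $n$ and only meets loads up to $2\beta^nm(B)$. Hence it involves polynomially many lists, each of polynomial length.

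By Lemma~\ref{lem:split}, the claim applies to an optimal configuration, with $x$ equal to $C+m_p$ rounded up. The new counterweight is within a factor $\beta^n$ of $C$. So the first term of~\eqref{eq:overhang}, which equals $w_p(1+C/(C+m_p))$, loses a factor of at most $\beta^n$. The second loses a factor of at most $\beta^{2n+1}\le1+\epsilon$.
\end{proof}

\section{Conclusion.}

A single stack can enforce an entire nested system of equations. As a consequence, under ETH, having only $k$ distinct masses does not allow an exponent $o(k)$ for Block Stacking, and the same holds for the corresponding refueling and scheduling problems. Under SETH, counterweights raise the exponent of $D$ from one to at least two, while three is always enough. Approximation avoids both obstacles.

Our gates are much heavier than our items, so Theorem~\ref{thm:cost} does not carry over from $D$ to the total mass of an instance with integer masses. Whether counterweights force a superlinear dependence on the total mass remains open.

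\end{document}
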